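# Transparent Sortition with Few Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A citizens' assembly can be selected in public by drawing one panel uniformly from a published list of $m$ quota-satisfying panels. Flanigan, Kehne and Procaccia showed that, for panels of size $k$, this can force selection probabilities to move by $\Omega(\sqrt k/m)$. Their example places quotas on exponentially many features, whereas organizers use a handful. We determine the cost of a uniform lottery when there are $r$ features with $v$ values each. For $r\le2$ it is less than $1/m$. For $r\ge3$ the best possible guarantee is $\min\{k,v^r\}^{1/2+o(1)}/m$, both for individual selection probabilities and for Maximin fairness, and for each fixed $r$ our bounds match up to a constant factor. In particular, three features already attain the unrestricted worst case, and with $r$ yes/no features the worst case is $2^{(1/2+o(1))r}/m$.

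## 1 Introduction

The organizers of a *citizens' assembly* choose a panel of $k$ people at random from a pool of volunteers, subject to quotas on features such as age, gender and region. The algorithms of Flanigan et al. [9] compute a distribution over such panels that treats volunteers as equally as the quotas allow. A spectator, however, cannot check that this distribution is the one being sampled. Flanigan, Kehne and Procaccia [10] analyzed a remedy, the *uniform lottery*: publish $m$ feasible panels and draw one with a physical device. Anyone can then find a volunteer's chance of selection by counting.

The remedy has a cost, because the fair distribution must be rounded. It is shown in [10] that no selection probability needs to change by more than $k/m$, and that a change of $\Omega(\sqrt k/m)$ can be unavoidable. The recent proof of the Beck–Fiala conjecture by Guo, Fang and Lu [11] makes $\sqrt k/m$ the correct order. Yet the hard instance in [10] has a separate feature for *every infeasible panel*. A medium-sized real assembly has 20 to 30 quotas in total [7], and in the experiments of [10] the lowest selection probability never needs to fall by more than $2.1/m$. It is tempting to credit this good behavior to the small number of features.

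Existing results do not say whether that explanation is right. For one feature, [10] gives an error below $2/m$. In general, it gives $O(\sqrt{|\mathcal C|\log|\mathcal C|}/m)$, where $\mathcal C$ is the set of feature vectors in the pool. Later work applies these bounds to a new fairness objective [3], or analyzes lotteries made of independently sampled panels [7]. For $r$ binary features, the results of [10] leave the cost anywhere between $\sqrt{\log r}/m$ and roughly $2^{r/2}/m$. We therefore ask:

> *How many features does it take to make transparency costly?* And,
> *how fast does the cost grow as features are added?*

**Results and Contributions.** Suppose there are $r$ features with $v$ values each, and write $w=\min\{k,v^r\}$. The table gives the best guarantee of the form $D/m$ on the change in any selection probability. The same entries hold for the loss in Maximin fairness.

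| Features | Optimal $D$ |
|---|---|
| $r\le2$ | at most $1$ |
| any fixed $r\ge3$ | $\Theta_r(\sqrt w)$ as $w\to\infty$ |
| all $r\ge3$, $v\ge2$ | $w^{1/2+o(1)}$ as $w\to\infty$, uniformly in $r,v,k$ |

The upper bounds (Section 3.1) are short consequences of known theorems. Our contribution is the lower bounds. In Section 3.2 we show that $\lceil\log_2k\rceil$ binary features already force an error of $k^{1/2-o(1)}/m$ for every $m\ge k$. Thus no guarantee polynomial in the number of quotas exists. The proof builds an instance whose feasible panels are halfspaces of an integer grid. Obtaining the exponent $1/2$ requires that almost all features be spent on naming the grid points, and we give an encoding that enforces the halfspace structure with the vanishing fraction that remains. In Section 4 we extend this bound to Maximin fairness, and give a second construction that is tight up to constants for each fixed $r\ge3$. Section 5 discusses what the results leave open.

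## 2 Model

**Panel Selection Problem.** We use the model of [10]. An instance has a pool $N=[n]$, a panel size $k$, and features $f:N\to\Omega_f$. Each value of each feature has an integer lower and upper quota. A *feasible panel* is a $k$-subset of $N$ in which the number of members with each feature value lies between its quotas. We write $\mathcal C$ for the set of feature vectors occurring in the pool. An *$(r,v)$-instance* has at most $r$ features, each with at most $v$ values, so $|\mathcal C|\le v^r$.

**Marginals and Uniform Lotteries.** A distribution $p$ over feasible panels has *marginals* $\pi_i=\Pr_{P\sim p}[i\in P]$, and such a vector $\pi$ is called *realizable*. It is *anonymous* if people with equal feature vectors have equal marginals. A *uniform lottery* $\bar p$ is the uniform distribution on a list of $m$ feasible panels, with repetitions allowed. Its marginals are denoted $\bar\pi$. A lottery may use any feasible panels, including ones outside the support of $p$.

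**Our task: find the price of transparency.** The *marginal discrepancy* of $\bar p$ is $\|\pi-\bar\pi\|_\infty$. Let $\mathrm{Maximin}(p)=\min_i\pi_i$, and let $p^*$ maximize it. The *fairness loss* of $\bar p$ is $\mathrm{Maximin}(p^*)-\mathrm{Maximin}(\bar p)$.

Let $\Delta(r,v,k)$ be the least $D$ such that every $(r,v)$-instance with panel size $k$, every anonymous realizable $\pi$, and every $m$ admit a uniform lottery with marginal discrepancy at most $D/m$. Define $\Gamma(r,v,k)$ in the same way for fairness loss. Some Maximin optimum is anonymous [10, Claim B.6], so $\Gamma\le\Delta$. Throughout, $w=\min\{k,v^r\}$, and $\log$ without a subscript has base 2.

## 3 Bounds on Marginal Discrepancy

### 3.1 Upper Bounds

With two features the quota constraints are totally unimodular, a structure familiar from random allocation [5]. This extends and sharpens the one-feature bound of [10, Theorem B.7].

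**Theorem 3.1.** *If there are at most two features, then for every realizable $\pi$ and every $m$, some uniform lottery satisfies $\|\pi-\bar\pi\|_\infty<1/m$.*

For more features, we insert the theorems of Spencer [15] and of Guo, Fang and Lu [11] into the rounding framework of [10].

**Theorem 3.2.** *For every anonymous realizable $\pi$ and every $m$, some uniform lottery satisfies*
$$\|\pi-\bar\pi\|_\infty=O\left(\frac{\sqrt{\min\{k,\ |\mathcal C|,\ m\log(2|\mathcal C|)\}}}{m}\right).$$
*In particular, $\Delta(r,v,k)=O(\sqrt w)$.*

Both proofs are in Appendix A.

### 3.2 Lower Bounds

Theorem 3.2 uses the features only to count the possible feature vectors. Our main result says that, from three features on, essentially nothing more can be extracted from them.

**Theorem 3.3.** *For every $\varepsilon>0$ there is $w_0$ such that the following holds whenever $r\ge3$, $v\ge2$ and $w=\min\{k,v^r\}\ge w_0$. There is an $(r,v)$-instance with panel size $k$ and $n\le2k$ in which, for every $m$, some anonymous realizable $\pi$ satisfies*
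$$\|\pi-\bar\pi\|_\infty\ \ge\ w^{-\varepsilon}\cdot\frac{\sqrt{\min\{m,w\}}}{m}$$
*for all uniform lotteries over $m$ panels.*

If $k$ is unrestricted, Theorems 3.2 and 3.3 determine the worst case for *each* lottery size: it is $\sqrt{\min\{m,v^r\}}/m$, up to a factor $(v^r)^{o(1)}$.

The proof needs a family of sets that is hard to round but cheap to describe. Fix a dimension $t\ge2$ and an odd number $L=2h+1\ge3$. Put
$$Z=\{-h,\dots,h\}^t,\qquad \Lambda=|Z|=L^t,\qquad Y=th^2,\qquad R=2Y+1\le tL^2,$$
and define the set of *points*
$$G=\{(x,y):x\in Z,\ y\text{ odd},\ |y|\le R\}.$$

By a theorem of Rudin [14], there are signs $\rho(\zeta)\in\{\pm1\}$ such that $|\sum_{\zeta=-h}^h\rho(\zeta)\omega^\zeta|\le5\sqrt L$ for every complex $\omega$ of modulus 1. For $z\in Z$, let
$$\chi(z)=\prod_{a=1}^t\rho(z_a),\qquad \varphi_z(x,y)=\chi(z)\big(2\langle x,z\rangle-y\big),\qquad H_z=\{g\in G:\varphi_z(g)>0\}.$$
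The linear function $\varphi_z$ has no zero on $G$, so $H_z$ contains exactly one of each pair $g,-g$. For $\lambda\in\mathbb R^Z$, define $E_\lambda(g)=\sum_z\lambda_z\operatorname{sgn}\varphi_z(g)$. For every distribution $q$ on $Z$,
$$\Pr_{z\sim q}[g\in H_z]=\tfrac12+\tfrac12E_q(g).\tag{3.1}$$

Halfspaces are known to have large discrepancy [1]. The next lemma gives the form we need, and also shows that the signs $\chi$ make the family as a whole nearly balanced.

**Lemma 3.4.** *(i) For every $\lambda\in\mathbb R^Z$, some $g\in G$ has $E_\lambda(g)\le-\|\lambda\|_2/R$.*

*(ii) If $q$ is uniform on $Z$, then $|E_q(g)|\le5^tR/\sqrt\Lambda$ for all $g\in G$.*

Halfspaces are cheap to describe because, as Chow [6] observed, a halfspace is determined by the number and sum of its points. Most of our work goes into checking this sum with few enough features that $\Lambda$ can be almost as large as $v^r$.

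**Lemma 3.5.** *For every $\delta\in(0,1/10)$ there are $t$ and $w_0$ with the following property. If $r\ge3$, $v\ge2$ and $w\ge w_0$, then there are an odd $L$ and an $(r,v)$-instance with panel size $k$, $n\le2k$ and $G\subseteq N$, such that:*

*(a) $\Lambda\ge w^{1-3\delta}$ and $4\cdot25^tR^4\le w^\delta$.*

*(b) Every feasible panel $P$ has $P\cap G=H_z$ for a unique $z\in Z$, called its label.*

*(c) Every distribution $q$ on $Z$ is the distribution of the label under some panel distribution with anonymous marginals. When $q$ is uniform, this panel distribution gives everyone outside $G$ a marginal of at least $1/2$.*

Appendix B develops the encoding tools, and Appendix C proves both lemmas.

*Proof of Theorem 3.3.* We may assume $\varepsilon<1/3$. Apply Lemma 3.5 with $\delta=\varepsilon/4$. Given $m$, let $j=\min\{m,\lfloor\Lambda/2\rfloor\}\ge\min\{m,\Lambda\}/3$. Define $q$ by placing mass $1/(2m)$ on each of $2j$ labels and adding the remaining mass $(m-j)/m$ to one label. Let $\pi$ be the marginals given by (c).

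Consider any uniform lottery, and let $\lambda_z$ count its panels with label $z$. The vector $\lambda$ is integral, while $2j$ entries of $mq$ lie in $\mathbb Z+\frac12$. Hence $\|\lambda-mq\|_2^2\ge j/2$. By (3.1), $\bar\pi_g-\pi_g=E_{\lambda-mq}(g)/(2m)$ for $g\in G$. Lemma 3.4(i) and property (a) now give
$$\|\pi-\bar\pi\|_\infty\ge\frac{\sqrt{\min\{m,\Lambda\}}}{5Rm}\ge w^{-5\delta/2}\cdot\frac{\sqrt{\min\{m,w\}}}{m}.\qquad\square$$

## 4 Bounds on Fairness Loss

Theorem 3.3 chooses its marginals adversarially, so it leaves open whether *maximally fair* marginals are easier to approximate. We show that they are not.

### 4.1 Any Number of Features

In the halfspace instance, randomizing over all labels gives every point a marginal very close to $1/2$. A shorter list of panels cannot come as close.

**Theorem 4.1.** *The instance in Theorem 3.3 can be chosen so that, for every $m\le w^{1-\varepsilon}$, all uniform lotteries over $m$ panels satisfy*
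$$\mathrm{Maximin}(p^*)-\mathrm{Maximin}(\bar p)\ge\frac{w^{-\varepsilon}}{\sqrt m}.$$

*Proof.* Use the same instance and the same $\delta=\varepsilon/4$. By Lemma 3.5(c), (3.1) and Lemma 3.4(ii),
$$\mathrm{Maximin}(p^*)\ge\frac12-\frac{5^tR}{2\sqrt\Lambda}.$$
The label counts $\lambda$ of a lottery are nonnegative integers with sum $m$, so $\|\lambda\|_2\ge\sqrt m$. By Lemma 3.4(i),
$$\mathrm{Maximin}(\bar p)\le\frac12-\frac1{2R\sqrt m}.$$
Property (a) gives $m\le w^{1-4\delta}\le\Lambda/(4\cdot25^tR^4)$. The loss is therefore at least $1/(4R\sqrt m)\ge w^{-\delta}/\sqrt m$. $\square$

In this range of $m$, even the best lottery does little better than a list of $m$ independent samples from $p^*$. Taking $m=\lfloor w^{1-\varepsilon}\rfloor$ and using Theorem 3.2 determines both prices.

**Corollary 4.2.** *Uniformly over $r\ge3$, $v\ge2$ and $k$, as $w\to\infty$,*
$$w^{1/2-o(1)}\le\Gamma(r,v,k)\le\Delta(r,v,k)=O(\sqrt w).$$

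### 4.2 A Fixed Number of Features

When $r$ is fixed, we can remove the $o(1)$ and allow arbitrarily large lotteries.

**Theorem 4.3.** *For every $r\ge3$ there is $c_r>0$ such that, whenever $w$ is sufficiently large in terms of $r$, some $(r,v)$-instance with panel size $k$ and $n\le2k$ has the following property. For a set of lottery sizes $m$ of density at least $1/2$, all uniform lotteries over $m$ panels satisfy*
$$\mathrm{Maximin}(p^*)-\mathrm{Maximin}(\bar p)\ge c_r\frac{\sqrt w}{m}.$$

Thus three features with $O(k^{1/3})$ values each reproduce the $\Omega(\sqrt k/m)$ bound of [10]. Like that bound, ours rests on Walsh matrices. The new step is to split a row of the matrix into $r$ tensor factors and check each factor with a linear number of quotas. The proof is in Appendix D.

## 5 Discussion

A small number of features does not by itself make transparency cheap. Two features do, but beyond two, the worst case is governed by the number of feature combinations and the panel size. An explanation of the small losses seen in practice must therefore use further properties of real pools and quotas. Our instances are engineered and asymptotic, and they do not predict large losses at the sizes of today's assemblies.

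Two gaps remain. When $r$ grows, our bounds differ by a factor $w^{o(1)}$, and we do not know whether binary features can force $\Omega(2^{r/2}/m)$. In the same regime, our discrepancy bound covers every $m$, but our Maximin bound covers only $m\le w^{1-\varepsilon}$. Much larger lotteries might preserve the minimum marginal better than they preserve all marginals.

## References

[1] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10(2):115–136, 1990.

[2] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79(1):133–160, 1997.

[3] C. Baharav and B. Flanigan. Fair, manipulation-robust, and transparent sortition. arXiv:2406.15009, 2024.

[4] S. Baum and L. E. Trotter. Integer rounding and polyhedral decomposition for totally unimodular systems. In *Optimization and Operations Research*, pages 15–23. Springer, 1978.

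[5] E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom. Designing random allocation mechanisms: theory and applications. *American Economic Review*, 103(2):585–623, 2013.

[6] C. K. Chow. On the characterization of threshold functions. In *Symposium on Switching Circuit Theory and Logical Design*, pages 34–38, 1961.

[7] G. de Azevedo and P. Gölz. Maximally random sortition. arXiv:2604.02712, 2026.

[8] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17(3):806–821, 2006.

[9] B. Flanigan, P. Gölz, A. Gupta, B. Hennig, and A. D. Procaccia. Fair algorithms for selecting citizens' assemblies. *Nature*, 596:548–552, 2021.

[10] B. Flanigan, G. Kehne, and A. D. Procaccia. Fair sortition made transparent. In *NeurIPS*, 2021.

[11] S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

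[12] D. Knop, M. Pilipczuk, and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. In *STACS*, 2019. arXiv:1811.01296.

[13] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2):151–160, 1986.

[14] W. Rudin. Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society*, 10:855–859, 1959.

[15] J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289(2):679–706, 1985.

## A Omitted Proofs from Section 3.1

*Proof of Theorem 3.1.* Let $\Pi\subseteq[0,1]^n$ be the polytope defined by the quotas and by $\sum_ix_i=k$. Its integer points are the feasible panels. The constraint sets form a union of two laminar families, so the constraint matrix is totally unimodular (see [5]). The polytope
$$\{x\in m\Pi:\lfloor m\pi_i\rfloor\le x_i\le\lceil m\pi_i\rceil\text{ for all }i\}$$
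contains $m\pi$, and hence contains an integer point $x$. Baum and Trotter [4] prove that if $\Pi$ is defined by a totally unimodular system with integer right-hand sides, then every integer point of $m\Pi$ is a sum of $m$ integer points of $\Pi$. Decomposing $x$ gives the lottery. $\square$

*Proof of Theorem 3.2.* Write $\operatorname{disc}A=\min\|Ax\|_\infty$, where $x$ ranges over $\pm1$ vectors. We use three results.

- A matrix with entries in $[-1,1]$ and at most $d$ rows and $d$ columns has $\operatorname{disc}A=O(\sqrt d)$ [15].
- A 0/1 matrix with at most $d$ ones per column has $\operatorname{disc}A\le8\sqrt d$ [11, Corollary 1.2].
- If every column submatrix of $A$ has discrepancy at most $D$, then every $x$ with entries in $[0,1]$ has a 0/1 rounding $\bar x$ with $\|A(x-\bar x)\|_\infty\le D$ [13].

Let $p$ realize $\pi$, and let $A$ be a matrix with entries in $[0,1]$ and a column for each panel in the support of $p$. Append an all-ones row, and let $D$ be as in the third result. Rounding the fractional parts of $mp$ gives a list of $m'$ panels with $|m'-m|\le D$. After adding or deleting $|m'-m|$ panels, we have a uniform lottery with $\|A(p-\bar p)\|_\infty\le2D/m$. Taking $A$ to be the person–panel incidence matrix gives the bound $O(\sqrt k/m)$.

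Next, let $N_c$ be the set of people with feature vector $c$, and take $A_{cP}=|P\cap N_c|/|N_c|$. By anonymity, $(Ap)_c=\pi_i$ for all $i\in N_c$. By Carathéodory's theorem, we may reduce the support of $p$ to $|\mathcal C|+1$ panels without changing $Ap$. The argument above then gives $\|A(p-\bar p)\|_\infty=O(\sqrt{|\mathcal C|}/m)$. Alternatively, by Hoeffding's inequality and a union bound, $m$ independent samples from $p$ achieve $O(\sqrt{\log(2|\mathcal C|)/m})$ with positive probability.

In either case, we finish by redistributing seats as in [10]. List the seats held by $N_c$, panel by panel, and deal them cyclically to the members of $N_c$. A panel has at most $|N_c|$ such seats, so nobody is dealt two seats on one panel, and all panels remain feasible. Each member of $N_c$ ends with a marginal within $1/m$ of $(A\bar p)_c$. $\square$

## B General Encoding Procedure

A *system* is a finite list of linear equations with integer data and integer variables. Each variable $\xi$ is either *bounded*, with range $\{0,\dots,M_\xi\}$ for some $M_\xi\ge1$, or *free*, with range $\mathbb Z$. All our systems have a finite, nonempty set of solutions. For a free variable, $M_\xi$ denotes its largest absolute value in a solution. The *size* of a system is $\sum_\xi M_\xi$.

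An *extension* of a system has the same variables together with new free ones, and forgetting the new variables is a bijection between the two solution sets. A *0/1 equation* has all coefficients in $\{0,1\}$ and an arbitrary integer right-hand side. A *block* is a set of 0/1 equations, no two of which share a variable. An *$(r,v)$-system* consists of at most $r$ blocks, each with at most $v-1$ equations.

We first turn blocks into features.

**Lemma B.1.** *Given an $(r,v)$-system of size $S$ and any $k\ge8S$, there is an $(r,v)$-instance with panel size $k$ and $n\le2k$, and a surjection from its feasible panels to the solutions, with the following properties.*

*(i) Each bounded variable $\xi$ has its own class of $M_\xi$ people, and the value of $\xi$ is the number of them on the panel.*

*(ii) If we draw a solution from any distribution, and then a uniformly random panel mapped to it, each member of that class has marginal $\mathbb E[\xi]/M_\xi$. Everyone outside these classes has marginal at least $1/2$.*

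*Proof.* Create the classes in (i). For each free variable $\xi$, create a class of $4M_\xi$ people, and interpret the number selected as $3M_\xi+\xi$. This uses at most $4S\le k/2$ people. Add $k$ *fillers*.

Create one feature per block. A person has value $j$ if their variable occurs in the block's $j$th equation, and value $0$ otherwise. Fillers always have value $0$, and the quotas on value $0$ are $0$ and $k$. Set both quotas on value $j\ge1$ to the right-hand side of equation $j$ plus $\sum3M_\xi$, summed over its free variables.

The quotas now express exactly the equations, so each feasible panel gives a solution. Conversely, a solution prescribes an admissible count for each class, because $3M_\xi+\xi\in[2M_\xi,4M_\xi]$, and fillers complete the panel. Every feasible panel contains at least half of each free class and at least half of the fillers. Symmetry within classes gives (ii). $\square$

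The next lemma is where three features are needed. It uses chains of copies, a standard device in reductions to three-way problems such as [8].

**Lemma B.2.** *Let $r\ge3$, and let the equations of a system be divided into $r$ groups of at most $s$ equations each. Suppose every variable is designated as one of:*

- *shared: it occurs in at most one equation of each group, always with coefficient 1;*
- *private: it occurs in only one group.*

*For private $\xi$, let $\mu_\xi$ be the sum of the absolute values of its coefficients, and suppose that $\sum\mu_\xi\le s$ within each group. Then the system has an extension that is an $(r,3s+1)$-system and whose size is larger by $2\sum_{\xi\text{ private}}\mu_\xi M_\xi$.*

*Proof.* For each private $\xi$, put $\xi^{(0)}=\xi$ and add free variables $\xi^{(1)},\dots,\xi^{(2\mu_\xi)}$ with *links* $\xi^{(i-1)}+\xi^{(i)}=0$. This creates $\mu_\xi$ new copies of each of $\xi$ and $-\xi$. Replace each term $c\xi$ in the original equations by a sum of $|c|$ copies of $\operatorname{sgn}(c)\xi$, never reusing a copy.

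Within a group, the rewritten equations form a block. So do the links with odd $i$, and so do the links with even $i$. Each of these three blocks has at most $s$ equations. For each $f\in\mathbb Z_r$, merge the rewritten equations of group $f$, the odd links of group $f-1$, and the even links of group $f-2$. These groups are distinct and links contain no shared variables, so the union is a block. $\square$

Finally, we remove large coefficients. Checking an equation bit by bit costs a constant number of 0/1 equations per bit [12, Lemma 8], which would lose a constant factor in our exponent. We show that many equations on disjoint variables can be checked together at a vanishing cost per bit. Related savings appear in the ill-conditioned matrices of [2] and in the use of detecting matrices in [12].

**Lemma B.3.** *Let $B\ge2$ and $\ell\ge1$ be integers. Suppose a system contains $T$ equations, no two sharing a variable, whose coefficients are less than $B^\ell$ in absolute value. Let $S$ bound the sum of $M_\xi$ over their variables. Then the system has an extension in which these equations are replaced by at most $2\ell(2T+2^B)$ 0/1 equations. There are at most that many new variables, and each has absolute value at most $5B^{\ell+1}S$ in every solution.*

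*Proof. Step 1: digits.* Write equation $e\in[T]$ as $\sum_ic_i\xi_i=b_e$. Expand $c_i=\sum_{p<\ell}c_{ip}B^p$, where $|c_{ip}|<B$ and each nonzero digit has the sign of $c_i$. Replace the equation by
$$\sum_ic_{ip}\xi_i+B\gamma_{e,p+1}=\gamma_{e,p}\qquad(0\le p<\ell),$$
where $\gamma_{e,0}=b_e$ and $\gamma_{e,\ell}=0$ are constants and the other $\gamma_{e,p}$ are new variables. The equations with $p\ge1$ determine the new variables, and the equation with $p=0$ then becomes the original one.

For each fixed $p$, we obtain $T$ equations on disjoint variables, with coefficients in $[-B,B]$. Since $\sum_e|\gamma_{e,p}|\le B^\ell S$ for $p\ge1$, the variables in these $T$ equations have total absolute value at most $S'=3B^\ell S$.

*Step 2: sharing.* Fix $p$, and rename these $T$ equations as $\sum_{i\in I_e}c_i\xi_i=b_e$, with disjoint index sets $I_e$ and $|c_i|\le B$. Let
$$A_e=\{e+2^j:0\le j<B\}\subseteq[T+2^B].$$
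A nonzero integer has at most one representation as $2^j-2^{j'}$, so $|A_e\cap A_{e'}|\le1$ for $e\ne e'$. For each $i\in I_e$, choose $A(i)\subseteq A_e$ of size $|c_i|$. Introduce new variables by the equations
$$y_\nu=\sum_{i:\ \nu\in A(i)}\operatorname{sgn}(c_i)\,\xi_i\qquad(\nu\in[T+2^B]).$$
Given these, equation $e$ is equivalent to
$$\sum_{\nu\in A_e}y_\nu-\sum_{e'\ne e}\ \sum_{i\in I_{e'}}\operatorname{sgn}(c_i)\,|A(i)\cap A_e|\,\xi_i=b_e.$$
We now have $2T+2^B$ equations for this $p$, all with coefficients in $\{-1,0,1\}$. Also $|y_\nu|\le S'$.

*Step 3: signs.* Each resulting equation has the form $\alpha-\beta=b$, where $\alpha$ and $\beta$ are sums over disjoint sets of variables. Replace it by $\theta+\alpha=b$ and $\theta+\beta=0$, with a new variable $\theta$. Then $|\theta|\le(B+1)S'\le5B^{\ell+1}S$.

The three steps produce $2\ell(2T+2^B)$ equations, and they add $T(\ell-1)+\ell(T+2^B)+\ell(2T+2^B)$ variables. $\square$

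## C Omitted Proofs from Section 3.2

### C.1 Discrepancy of the Halfspaces

*Proof of Lemma 3.4.* For $x\in Z$ and each of the $R$ integers $j\in[-Y,Y]$, let $A(x,j)=\sum_{z:\langle x,z\rangle=j}\lambda_z\chi(z)$. Then
$$E_\lambda(x,y)=\sum_jA(x,j)\operatorname{sgn}(2j-y),\tag{C.1}$$
$$\sum_jA(x,j)\,\omega^j=\sum_z\lambda_z\chi(z)\,\omega^{\langle x,z\rangle}\qquad(|\omega|=1).\tag{C.2}$$

(i) Let $D=\max_g|E_\lambda(g)|$. By (C.1), $2A(x,j)=E_\lambda(x,2j-1)-E_\lambda(x,2j+1)$. Hence $|A(x,j)|\le D$, and (C.2) has modulus at most $RD$.

Take $\omega$ to be a primitive $L$th root of unity. The set $Z$ is a complete set of representatives for $\mathbb Z_L^t$. By Parseval's identity, the squared modulus of (C.2) therefore has mean $\|\lambda\|_2^2$ over $x\in Z$. Thus $D\ge\|\lambda\|_2/R$. Since $E_\lambda(-g)=-E_\lambda(g)$, the value $-D$ is attained.

(ii) For $\lambda=q$ uniform, the right side of (C.2) equals $\Lambda^{-1}\prod_a\sum_\zeta\rho(\zeta)\omega^{x_a\zeta}$. Its modulus is at most $5^t/\sqrt\Lambda$ on the whole unit circle. The same bound then holds for each Fourier coefficient $A(x,j)$, and (C.1) gives the claim. $\square$

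Applying (i) to a difference of two unit vectors shows that the sets $H_z$ are distinct.

### C.2 Describing the Halfspaces by Equations

Let $\kappa=\sum_{\zeta=-h}^h\zeta^2\le L^3$.

**Lemma C.1.** *$H_z$ is the unique subset of $G$ whose points sum to*
$$L^{t-1}\chi(z)\,\big(\kappa z,\ \kappa\|z\|_2^2-L(Y+1)^2\big).$$

*Proof.* Suppose $\chi(z)=1$. For a fixed $x$ with $\langle x,z\rangle=j$, the set $H_z$ contains the points $(x,y)$ with $y$ odd and $-R\le y\le2j-1$. There are $j+Y+1$ of them, and their last coordinates sum to $j^2-(Y+1)^2$. Summing over $x$, and using $\sum_xx=0$ and $\sum_xxx^\top=\kappa L^{t-1}I$, gives the formula. Changing the sign $\chi(z)$ negates the set, and hence its sum.

Any subset with the same sum has the same total of the linear function $\varphi_z$. Since $\varphi_z$ has no zero on $G$, the set $H_z$ is the only subset that maximizes this total. $\square$

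**Lemma C.2.** *For every $\eta\in(0,1)$ there are an integer $t\ge11/\eta$ and an odd $Q\ge3$ with the following property. For every integer $u\ge2$ and every sufficiently large power $L$ of $Q$, there is a system such that:*

*(i) It consists of at most $(1+\eta)\log_u\Lambda$ blocks of $u-1$ equations each, and at most $\eta\log\Lambda$ further 0/1 equations.*

*(ii) Its size is at most $\Lambda^{1+\eta}/8$.*

*(iii) Its solutions are in bijection with $Z$. Its bounded variables all have range $\{0,1\}$, and are of two kinds. The variables $\xi_g$, for $g\in G$, form the indicator vector of $H_z$. The others, called selectors, together determine $z$, and each equals 1 for at least half of all $z$.*

*Proof.* We write a system with large coefficients and then apply Lemma B.3. Let $t=2^B$, where $B\ge2$ and $Q$ will be fixed below. Implicit constants may depend on $t,Q,u$, but not on $L$. All variables other than the $\xi_g$ and the selectors are free.

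*Choosing $z$.* For $a\in[t]$, $|\zeta|\le h$ and $\sigma\in\{\pm1\}$, create a selector $\xi_{a\zeta\sigma}$, and abbreviate $o_{a\zeta\sigma}=1-\xi_{a\zeta\sigma}$. Impose
$$\sum_{\zeta,\sigma}o_{a\zeta\sigma}=1,\qquad\sum_{\zeta,\sigma}\sigma\,o_{a\zeta\sigma}=\psi\quad(a\in[t]),\qquad\psi-1+\sum_{a,\zeta,\sigma}(1-\rho(\zeta))\,o_{a\zeta\sigma}=4\nu.\tag{C.3}$$
The first two families choose one value $z_a$ for each $a$, together with a common sign $\psi$. If $j$ of the signs $\rho(z_a)$ are negative, the last equation says $\psi\equiv1-2j\pmod4$, which means $\psi=\chi(z)$. So (C.3) has exactly one solution for each $z\in Z$. Each selector is 0 for at most a $1/L$ fraction of these solutions.

*Computing the target sum.* For $g=(x,y)$, write $g_0=y$ and $g_a=x_a$. Impose
$$W_{a,0}=\kappa\sum_{\zeta,\sigma}\sigma\zeta\,o_{a\zeta\sigma}\quad(a\in[t]),\qquad W_{0,0}=\kappa\sum_{a,\zeta,\sigma}\sigma\zeta^2o_{a\zeta\sigma}-L(Y+1)^2\psi.\tag{C.4}$$
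With $J=(t-1)\log_QL$, also impose
$$W_{a,i}=Q\,W_{a,i-1}\qquad(0\le a\le t,\ 1\le i\le J).\tag{C.5}$$
By Lemma C.1, these equations force $W_{a,J}=\sum_{g\in H_z}g_a$.

*Reading the selected points.* Let $h_0=R$, and $h_a=h$ for $a\in[t]$. Write $g_a+h_a$ in base $u$ with $\lceil\log_u(2h_a+1)\rceil$ digits. For each coordinate $a$ and digit position $p$, impose the block
$$D_{apj}+\sum_{g:\ \text{digit }p\text{ of }g_a+h_a\text{ is }j}\xi_g=0\qquad(1\le j<u).\tag{C.6}$$
Finally, impose the 0/1 equation $\sum_g\xi_g=|G|/2$, and
$$W_{a,J}+\sum_{p,j}j\,u^pD_{apj}=-h_a|G|/2\qquad(0\le a\le t).\tag{C.7}$$
Given the preceding equations, (C.7) says $\sum_gg_a\xi_g=W_{a,J}$. By Lemma C.1 and $|H_z|=|G|/2$, the equations hold exactly when $(\xi_g)$ is the indicator of $H_z$. This proves (iii), which is preserved by extensions.

*Counting equations.* We keep the blocks (C.6). There are $(t+2)\log_uL+O(1)$ of them. For large $L$, all coefficients in (C.4) and (C.7) are less than $L^6$ in absolute value. We apply Lemma B.3 to the following batches, each of which consists of equations on disjoint variables.

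| Batches | Base | Digits $\ell$ | Total 0/1 equations, up to $O(1)$ |
|---|---|---|---|
| (C.4) for $a\in[t]$; (C.7) for $a\in[t]$ | $B$ | $\lceil6\log_BL\rceil$ | $72t\log L/\log B$ |
| (C.4) for $a=0$; (C.7) for $a=0$ | $2$ | $\lceil6\log L\rceil$ | $144\log L$ |
| (C.5) for odd $i$; (C.5) for even $i$ | $Q+1$ | $1$ | at most $4t^2\log L/\log Q$ |
| each equation of (C.3) separately | $2$ | $3$ | $O(1)$ |

As $\log\Lambda=t\log L$, the number of equations outside (C.6) is at most
$$\left(\frac{72}{\log B}+\frac{144}{t}+\frac{4t}{\log Q}\right)\log\Lambda+O(1).$$
Choose $B$, and then an odd $Q$, so that the expression in parentheses is at most $\eta/2$. These choices do not depend on $u$, and they imply $t\ge11/\eta$. Property (i) follows for large $L$.

*Bounding the size.* We have $|G|=O(\Lambda L^2)$. Before Lemma B.3 is applied there are $O(\log L)$ free variables, each of absolute value $O(R|G|)=O(\Lambda L^4)$. The size at that stage is therefore $O(\Lambda L^4\log L)$. The lemma adds $O(\log L)$ variables, each bounded by $O(L^6)$ times this size. For large $L$, the final size is $O(\Lambda L^{10}\log^2L)\le\Lambda L^{11}/8\le\Lambda^{1+\eta}/8$. $\square$

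### C.3 Fitting the Equations into the Features

*Proof of Lemma 3.5.* Put $v_0=2^{5/\delta}$ and $\eta=\delta/(1+\log v_0)$, and take $t,Q$ from Lemma C.2. Let $L$ be the largest power of $Q$ with $\Lambda=L^t\le w^{1-2\delta}$. We use Lemma C.2 only for the finitely many bases $u\le v_0$, so every requirement below that $w$ be large depends on $\delta$ alone.

For large $w$, we have $\Lambda\ge w^{1-2\delta}/Q^t\ge w^{1-3\delta}$. Also $R^4\le t^4\Lambda^{8/t}$ and $8/t<\delta$. This gives (a). We further note that
$$\Lambda^{1+\delta}\le w^{1-\delta}\le v^{(1-\delta)r}.\tag{C.8}$$
We now construct an $(r,v)$-system of size at most $k/8$ that satisfies Lemma C.2(iii).

*Case 1: $v\le v_0$.* Take $u=v$, and regard each of the further 0/1 equations as its own block. By (C.8), the number of blocks is at most
$$(1+\eta+\eta\log v)\log_v\Lambda\le(1+\delta)\log_v\Lambda\le r,$$
and the size is at most $w/8\le k/8$.

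*Case 2: $v>v_0$.* Take $u=2$. The system consists of $d\le(1+\delta)\log\Lambda$ 0/1 equations and has size $S\le w^{1-\delta}/8$. Let $b=\lfloor\log(v/10)\rfloor\ge(1-\delta)\log v$. By (C.8), $d\le rb$, so we can divide the equations into $r$ groups of at most $b$ equations each.

Consider a group of $b'\le b$ equations with right-hand sides $e_1,\dots,e_{b'}$. Each variable has a coefficient string in $\{0,1\}^{b'}$. For a nonzero string $\alpha$, let $X_\alpha$ denote the sum of the variables with that string. Let $\operatorname{top}(\alpha)$ be the position of its last 1, and define its parent by changing that 1 to 0. Replace the group by the following equations, in new free variables $T_\alpha$:
$$X_\alpha+\sum_{\beta\text{ child of }\alpha}T_\beta-T_\alpha=0\quad(\alpha\ne0),\qquad\sum_{\alpha:\operatorname{top}(\alpha)=j}T_\alpha=e_j\quad(j\in[b']).$$

The first family forces $T_\alpha$ to be the sum of $X_\beta$ over the subtree rooted at $\alpha$. A string $\beta$ lies in exactly one subtree whose root has top position $j$ if $\beta_j=1$, and in none otherwise. So the second family restates the original equations, and we have an extension. The same observation shows that the new variables add at most $b'S$ to the size, and hence at most $dS$ over all groups.

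Apply Lemma B.2 with the old variables shared and the $T_\alpha$ private. Each $T_\alpha$ has $\mu\le3$, so we may take $s=3\cdot2^b$, and $3s+1\le v$. Since $d\le\log w$, the resulting $(r,v)$-system has size at most $(1+7d)S\le k/8$ for large $w$.

*The instance.* In either case, apply Lemma B.1, and identify each point $g$ with the single person representing $\xi_g$. Property (b) follows from Lemma C.2(iii) and the distinctness of the $H_z$.

For (c), draw $z\sim q$ and then a uniformly random feasible panel with label $z$. When $q$ is uniform, Lemmas B.1(ii) and C.2(iii) give everyone outside $G$ a marginal of at least $1/2$.

It remains to check anonymity. Exchanging two people with equal feature vectors permutes the feasible panels, and changes the membership of at most two people in each. Panels with different labels differ in at least two points and at least one selector. The exchange therefore preserves labels, so it preserves our distribution, and the two people have equal marginals. $\square$

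## D Omitted Proof from Section 4

*Proof of Theorem 4.3.* We reuse the letters $L,Z,G,\Lambda$ for a new construction. Let $L=2^\ell$, $X=\mathbb F_2^\ell\setminus\{0\}$ and $K=(L-1)^{r-1}$. The labels are $Z=(\mathbb F_2^\ell)^r$, with $\Lambda=|Z|=L^r$, and the points are $G=(X\times\mathbb F_2)^r$. Inner products are taken modulo 2 and read as 0 or 1. Define
$$H_z=\big\{\big((x_a,\beta_a)\big)_{a\in[r]}\in G:\ \beta_a=\langle x_a,z_a\rangle\text{ for all }a\big\}.$$

*The equations.* The shared variables are $\xi_g\in\{0,1\}$ for $g\in G$. Group $a\in[r]$ has $\ell$ private 0/1 variables, which are the bits of $z_a$, and a private free variable $A_x$ for each $x\in X$. We force $A_x=K\langle x,z_a\rangle$ by induction on the Hamming weight of $x$.

If $x$ is a unit vector, we multiply the corresponding bit by $K$ using doubling and adding. This takes $O(\log K)$ free variables with values in $[0,K]$, and as many equations, each of total coefficient weight at most 4.

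Otherwise, write $x=x'+x''$, where $x'$ and $x''$ are nonzero and have disjoint supports. Introduce bounded variables $y_{00},y_{01},y_{10},y_{11}\in\{0,\dots,K\}$ with
$$\sum_{i,j}y_{ij}=K,\qquad y_{10}+y_{11}=A_{x'},\qquad y_{01}+y_{11}=A_{x''},\qquad y_{01}+y_{10}=A_x.$$
Since $A_{x'},A_{x''}\in\{0,K\}$, the first three equations force $y_{ij}=K$ for $(i,j)=(\langle x',z_a\rangle,\langle x'',z_a\rangle)$ and force the other three variables to be 0. Hence $A_x$ has the required value.

Finally, for each $x\in X$, group $a$ contains
$$\sum_{g:\ g_a=(x,1)}\xi_g-A_x=0,\qquad\sum_{g:\ g_a=(x,0)}\xi_g+A_x=K.$$
Over all $a$, these equations exclude every point outside $H_z$ and require $(L-1)K=|H_z|$ points to be selected. The indicator of $H_z$ satisfies them. So the system has exactly one solution for each $z$, and this solution selects $H_z$.

*The instance.* Lemma B.2 applies with $s=O(L+\ell\log K)=O_r(L)$. Every private variable is bounded by $K$, so the extension has size at most $|G|+3rsK=O_r(L^r)$. Thus there is a constant $C_r$ such that Lemma B.1 yields an $(r,v)$-instance with panel size $k$ whenever $(C_rL)^r\le w$. Take the largest such power of two $L$. Then $\Lambda\ge w/(2C_r)^r$.

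Draw $z$ uniformly. Each point has marginal $2^{-r}$, and each bit has mean $1/2$. Each $y_{ij}$ has mean $K/4$, because $x'$ and $x''$ are linearly independent. By Lemma B.1(ii), $\mathrm{Maximin}(p^*)\ge2^{-r}$.

*The loss.* Suppose the fractional part of $m/\Lambda$ lies in $[1/4,3/4]$. Such $m$ have density at least $1/2$. Given a uniform lottery, let $\lambda_z$ count its panels with label $z$, and put $\hat\lambda(x)=\sum_z\lambda_z(-1)^{\langle x,z\rangle}$ for $x\in Z$. Every $\lambda_z$ differs from $m/\Lambda$ by at least $1/4$, so Parseval's identity gives
$$\sum_{x\ne0}\hat\lambda(x)^2=\Lambda\sum_z\Big(\lambda_z-\frac m\Lambda\Big)^2\ge\frac{\Lambda^2}{16}.$$
Fix $x\ne0$ with $|\hat\lambda(x)|\ge\sqrt\Lambda/4$. Form $\tilde x\in X^r$ by replacing each zero block of $x$ with an arbitrary element of $X$.

Consider the $2^r$ points $((\tilde x_a,\beta_a))_a$ with $\beta\in\mathbb F_2^r$. A panel with label $z$ contains exactly one of them, and that point satisfies $\sum_{a:x_a\ne0}\beta_a=\langle x,z\rangle$ in $\mathbb F_2$. One of the two values of $\langle x,z\rangle$ occurs on only $(m-|\hat\lambda(x)|)/2$ panels of the lottery. These appearances are divided among $2^{r-1}$ points, so one of those points has marginal at most
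$$\frac{m-|\hat\lambda(x)|}{2^rm}\le2^{-r}-\frac{\sqrt\Lambda}{2^{r+2}\,m}.$$
The theorem follows with $c_r=2^{-r-2}(2C_r)^{-r/2}$. $\square$
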